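# A Direct Convergence Proof for Subspace Variance Reduction in Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Subspace methods lower the uplink cost of federated learning (FL) by letting edge devices transmit low-dimensional projections of their gradients. For one such method, FL-SSVRG, Shi and Eryilmaz established an $O(1/T)$ rate on nonconvex problems through a Lyapunov function with time-varying coefficients. In this paper, we give a shorter proof that needs no Lyapunov function and keeps the same constant and the whole range of step sizes. We first bound the distance traveled within an epoch by the sum of the squared gradient norms of that epoch. The usual descent argument for stochastic gradient descent (SGD) then gives the theorem in one step. Through a one-dimensional example, we also show that the step-size restrictions behind earlier short analyses of variance reduction exclude part of this range.**

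***Index Terms*—Federated Learning, Subspace Methods, Variance Reduction, Strong Growth Condition**

## I. Introduction

In federated learning (FL), edge devices train a common model with a central server while keeping their data private [2]. When the model is high-dimensional, uploading gradients can dominate the training time. Shi and Eryilmaz [1] addressed this difficulty with FL-SSVRG, which combines random subspace projections [3] with the stochastic variance reduced gradient (SVRG) method [4]. Their main result, Theorem 2 of [1], bounds the average expected squared gradient norm over $T$ iterations by $(f(x_0^0)-f^*)/(T\gamma)$ whenever a certain constant $\gamma$ is positive.

The proof in [1] tracks a Lyapunov function that couples the objective with the distance to the starting point of the epoch, using a different coefficient at each iteration. Only one of these coefficients appears in the final bound, which suggests that the coupling can be avoided. We make two contributions in this direction.

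- In Section III, we give a self-contained proof of Theorem 2 of [1] with no Lyapunov function. It also explains $\gamma$: this is the ordinary descent constant of SGD under a strong growth condition, which FL-SSVRG satisfies after summation over an epoch.
- In Section IV, we show that the geometric growth contained in $\gamma$ really occurs, and that the theorem covers parameters outside the reach of earlier short arguments for SVRG. This section serves only for comparison and is not used in the proof.

We now review the analyses closest to ours and the ideas that we borrow.

### A. Related Works

*1) Analyses of Nonconvex SVRG:* The Lyapunov function of [1] and the form of its constant go back to Reddi et al. [5]. To our knowledge, this is the only earlier technique that gives the theorem for all admissible step sizes. We keep one step of [1], [5], namely expanding a squared distance and applying Young's inequality to the cross term.

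Allen-Zhu and Hazan [6] bounded the variance summed over an epoch, using sub-epochs and a mirror descent inequality. Li and Li [7] gave a simpler analysis that avoids the Lyapunov function of [5], and Ge et al. [8] adapted it. These three works treat uncompressed SVRG and take steps small enough that the noise cannot compound within an epoch. The theorem of [1] has no such restriction.

*2) Growth Conditions and Drift Bounds:* The strong growth condition [9], [10] requires a stochastic gradient $g$ at $x$ to satisfy $\mathbb{E}\|g\|^2\le\rho\|\nabla f(x)\|^2$. Vaswani et al. [10] showed that it gives SGD an $O(1/T)$ rate on nonconvex problems, and our last step is this standard argument. Unrolling a recursion for the distance to a starting point is also a familiar device, used for example to bound client drift in [11]. Our contribution is the observation that these elementary tools recover the exact constant of [1].

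### B. Notational Convention

The Euclidean norm is $\|\cdot\|$, and $\mathbf{I}_d$ is the identity matrix. For $P\in\mathbb{R}^{d\times\tau}$ of full column rank, $\Pi(P)=P(P^TP)^{-1}P^T$ is the orthogonal projection onto its column space, with $\Pi(P)=0$ if $\tau=0$. A function is $L$-smooth if its gradient is $L$-Lipschitz. Minkowski's inequality refers to the triangle inequality for the norm $\sqrt{\mathbb{E}\|\cdot\|^2}$.

## II. Problem Formulation

As in [1], a server and $n$ devices seek a stationary point of

$$f(x)=\sum_{i=1}^n w_if_i(x),\qquad f_i(x)=\frac1{m_i}\sum_{j=1}^{m_i}F(x;\xi_{i,j}),\qquad x\in\mathbb{R}^d, \tag{1}$$

where Device $i$ has weight $w_i\in[0,1]$ and holds the data $\{\xi_{i,j}\}_{j=1}^{m_i}$. The loss $F$ may be nonconvex.

FL-SSVRG runs $S$ epochs of $K$ iterations from a fixed point $x_0^0$, with step size $\alpha>0$. Iteration $k$ of epoch $s$ uses a common subspace matrix $P_k^s$ and, for each Device $i$, a subspace matrix $P_{k,i}^s$ and a uniform sample $\Xi_{k,i}^s$ of its data. Each sample is independent of the matrices, and the draws for one iteration are independent of those for all earlier iterations.

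Given dimension parameters $l,l_i\in(0,d]$, write

$$\omega=\frac dl,\qquad \omega_i=\frac d{l_i},\qquad Q_k^s=\omega\,\Pi(P_k^s),\qquad Q_{k,i}^s=\omega_i\,\Pi(P_{k,i}^s).$$

From the uplink messages, the server assembles

$$g_k^s=Q_k^s\nabla f(x_0^s)+\sum_{i=1}^n w_iQ_{k,i}^s\big(\nabla F(x_k^s;\Xi_{k,i}^s)-\nabla F(x_0^s;\Xi_{k,i}^s)\big) \tag{2}$$

and sets $x_{k+1}^s=x_k^s-\alpha g_k^s$. For $k=0$ the sum in (2) is zero and is not transmitted. The next epoch starts at $x_0^{s+1}=x_K^s$. These are the iterates of Algorithm 2 of [1].

## III. Direct Analysis: FL-SSVRG

We work under the following conditions, which correspond to Assumptions 2, 3 and 5 of [1].

**Assumption 1.** *Every $F(\cdot;\xi)$ is $L$-smooth, and so is $f$.*

**Assumption 2.** *$f^*:=\inf_xf(x)>-\infty$.*

**Assumption 3.** *$\mathbb{E}[\Pi(P_k^s)]=\frac ld\mathbf{I}_d$ and $\mathbb{E}[\Pi(P_{k,i}^s)]=\frac{l_i}d\mathbf{I}_d$.*

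**Remark 1.**

- *The normalization of the weights is implicit in [1], whose proof uses the $L$-smoothness of $f$ in its (9) and $w_i^2\le w_i$ in its (12). We have stated exactly these two facts. Both are automatic for nonnegative weights with sum at most 1.*
- *Some normalization is necessary. With $n=d=l=l_1=K=1$, $F=x^2/2$, $w_1=100$ and $\alpha=1/50$, the constant $\gamma$ below is positive for $L=1$, but each iteration maps $x$ to $-x$.*
- *We correct two misprints of [1]: "$f^*<\infty$" in its Assumption 3, and "$=$" in place of "$\le$" in its (7).*

An orthogonal projection satisfies $\|\Pi v\|^2=v^T\Pi v$. Hence, for any fixed vector $v$, Assumption 3 gives

$$\mathbb{E}[Q_k^sv]=v,\qquad \mathbb{E}\|Q_k^sv\|^2=\omega\|v\|^2, \tag{3}$$

and likewise for $Q_{k,i}^s$ with $\omega_i$. The pair $(x_0^s,x_k^s)$ depends only on the draws for earlier iterations, so (2) and (3) give $\mathbb{E}[g_k^s\mid x_0^s,x_k^s]=\nabla f(x_k^s)$. Each iterate is a bounded random vector, so all expectations below are finite. With these facts, we can state and prove the convergence result.

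**Theorem 1** (Theorem 2 of [1])**.** *Let $M=4L^2\big(\omega+n\sum_{i=1}^nw_i\omega_i\big)$, $c_K=0$ and*

$$c_k=(1+\alpha)c_{k+1}+\Big(\frac{\alpha^2L}2+\alpha^2c_{k+1}\Big)M,\qquad 0\le k<K. \tag{4}$$

*Suppose that Assumptions 1–3 hold and that $\gamma:=\alpha-\alpha c_0-2\omega\big(\frac{\alpha^2L}2+\alpha^2c_0\big)>0$. Then, with $T=SK$, FL-SSVRG satisfies*

$$\frac1T\sum_{s=0}^{S-1}\sum_{k=0}^{K-1}\mathbb{E}\|\nabla f(x_k^s)\|^2\le\frac{f(x_0^0)-f^*}{T\gamma}. \tag{5}$$

*Proof.* With $q=1+\alpha+\alpha^2M$ and $b=\alpha+2\omega\alpha^2$, the definitions of $c_0$ and $\gamma$ read

$$c_0=\frac{\alpha^2LM}2\sum_{k=0}^{K-1}q^k,\qquad \gamma=\alpha-\omega\alpha^2L-bc_0. \tag{6}$$

Fix an epoch, drop the superscript $s$, and let

$$D_k=\mathbb{E}\|x_k-x_0\|^2,\qquad G_k=\mathbb{E}\|\nabla f(x_k)\|^2,\qquad G=\sum_{k=0}^{K-1}G_k.$$

First, we apply Minkowski's inequality to (2). By (3) and Assumption 1,

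$$\sqrt{\mathbb{E}\|g_k\|^2}\le\sqrt{\omega G_0}+L\sum_{i=1}^nw_i\sqrt{\omega_iD_k}\le\sqrt{\omega G_k}+\sqrt{MD_k/2},$$

where the second inequality uses $\sqrt{G_0}\le\sqrt{G_k}+L\sqrt{D_k}$ and $\big(\sqrt\omega+\sum_iw_i\sqrt{\omega_i}\big)^2\le2\omega+2n\sum_iw_i\omega_i$. The former is from the smoothness of $f$, and the latter is from Cauchy–Schwarz and $w_i^2\le w_i$. Squaring gives

$$\mathbb{E}\|g_k\|^2\le2\omega G_k+MD_k. \tag{7}$$

Next, since $g_k$ is unbiased,

$$D_{k+1}=D_k-2\alpha\,\mathbb{E}[\nabla f(x_k)^T(x_k-x_0)]+\alpha^2\mathbb{E}\|g_k\|^2\le qD_k+bG_k,$$

where the inequality is from $-2u^Tv\le\|u\|^2+\|v\|^2$ and (7). As $D_0=0$ and $q\ge1$, it follows that

$$D_k\le b\sum_{j<k}q^{k-1-j}G_j\le bq^kG. \tag{8}$$

Finally, smoothness and unbiasedness give $\mathbb{E}[f(x_k)-f(x_{k+1})]\ge\alpha G_k-\frac{\alpha^2L}2\mathbb{E}\|g_k\|^2$. Summing over the epoch, we have

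$$\mathbb{E}[f(x_0)-f(x_K)]\ge\alpha G-\frac{\alpha^2L}2\Big(2\omega+bM\sum_{k=0}^{K-1}q^k\Big)G=\gamma G, \tag{9}$$

where the inequality is from (7) and (8), and the equality is from (6). Over all epochs, the left sides of (9) add up to at most $f(x_0^0)-f^*$. Dividing by $T\gamma$ gives (5). □

Since $\gamma$ is unchanged, the uplink time bounds that [1] derives from this theorem, for time sharing and for channel sharing, are unaffected. In the following, we discuss what the proof removes and what it tells us about $\gamma$.

### A. Comparison with the Lyapunov Proof

The proof in [1] introduces $V_k=f(x_k)+c_k\|x_k-x_0\|^2$ and merges three estimates into a one-step inequality for $V_k$. It then matches coefficients with (4), uses the monotonicity of $\{c_k\}$ to obtain a uniform decrease, and identifies the values of $V$ across epoch boundaries. All of this is replaced by the single bound (8).

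The reason is visible in the middle expression of (8). If we kept that expression, the total weight of $G_j$ in our bound on $\frac{\alpha^2LM}{2}\sum_{k<K}D_k$ would be exactly $bc_{j+1}$. Thus the Lyapunov function records a separate weight for every gradient, only to replace each of them by $bc_0$ at the end. Bounding by the epoch total $G$ at the outset loses nothing in the theorem, and $c_1,\dots,c_{K-1}$ are never needed.

The derivation of (7) is also shorter. The same estimate is reached in [1] by inserting an auxiliary projected gradient $Q_k\nabla f(x_k)$ and passing through a chain of four inequalities, its (10)–(13). Here it comes from the triangle inequality applied to (2) as written.

### B. Meaning of the Constant

Inequalities (7) and (8) involve no function values and hold for every $\alpha>0$. Together they give

$$\sum_{k=0}^{K-1}\mathbb{E}\|g_k\|^2\le\rho\sum_{k=0}^{K-1}\mathbb{E}\|\nabla f(x_k)\|^2,\qquad \rho=2\omega+bM\sum_{k=0}^{K-1}q^k.$$

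Strong growth can fail at a single iteration, because $g_k$ need not vanish when $\nabla f(x_k)$ does. It nevertheless holds for the epoch as a whole. Moreover, $\gamma=\alpha-\alpha^2L\rho/2$, so the hypothesis $\gamma>0$ is precisely the usual SGD condition $\alpha L\rho<2$.

The proof also remains valid when $M$ is replaced throughout by $2L^2\big(\sqrt\omega+\sum_iw_i\sqrt{\omega_i}\big)^2$, which is never larger. For weights summing to 1 and $l_i=l$, this replaces $4(n+1)L^2d/l$ by $8L^2d/l$, which does not depend on the number of devices.

## IV. Example: Geometric Growth within an Epoch

It is natural to ask whether the recursion for $D_k$ can be dropped as well. The obvious shortcut is to insert $D_k\le\alpha^2k\sum_{j<k}\mathbb{E}\|g_j\|^2$ into (7), sum over $k$, and absorb the resulting term into the left side. This requires $\alpha^2MK(K-1)<2$.

Earlier direct analyses have restrictions of the same kind. With $M$ read as the variance constant of their estimators, the parameter choices in [7], [8] satisfy $\alpha^2MK^2=O(1)$, and those in [6] satisfy $\alpha^2MK=O(1)$. The next example shows that Theorem 1 goes beyond these conditions.

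**Proposition 1.** *Let $n=d=w_1=l=\alpha=1$, $F(x;\xi)=Lx^2/2$ and $l_1=L^2$, where $0<L\le1/4$. That is, $\Pi(P_{k,1}^s)$ equals 1 with probability $L^2$ and 0 otherwise.*

- *If $7^K\le1/(2L)$, then $\gamma>0$, while $\alpha^2MK\ge4K$.*
- *For every $K\ge2$, we have $\mathbb{E}[(x_0^{s+1})^2]\ge\frac{L^2}2\big(\frac32\big)^{K-2}\,\mathbb{E}[(x_0^s)^2]$.*

*Proof.* Here $M=4(1+L^2)\in[4,5]$, $q=2+M\le7$ and $b=3$. If $7^K\le1/(2L)$, then $L\le1/14$, and (6) gives

$$c_0=\frac{LM}{2}\cdot\frac{q^K-1}{1+M}\le\frac{7^KL}2\le\frac14.$$

Hence $\gamma=1-L-3c_0>0$.

For the second claim, fix an epoch, condition on $x_0$, and let $u_k=x_k-x_0$. By (2),

$$u_{k+1}=(1-L)u_k-Lx_0-L(Q_{k,1}-1)u_k,$$

where $Q_{k,1}$ is independent of $u_k$ and has mean 1 and variance $L^{-2}-1$. Therefore

$$\mathrm{Var}(u_{k+1})=(1-L)^2\,\mathrm{Var}(u_k)+(1-L^2)\,\mathbb{E}[u_k^2]\ge(2-2L)\,\mathrm{Var}(u_k).$$

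Since $u_1=-Lx_0$, the equality gives $\mathrm{Var}(u_2)=(1-L^2)L^2x_0^2\ge L^2x_0^2/2$. The claim now follows from $2-2L\ge3/2$ and $\mathbb{E}[x_K^2]\ge\mathrm{Var}(u_K)$, after averaging over $x_0$. □

As $L\to0$, Theorem 1 guarantees convergence for epoch lengths up to $\log_7(1/(2L))$, where $\alpha^2MK$ is unbounded. On the other hand, if $x_0^0\neq0$, the iterates diverge in mean square once $K>2+\log_{3/2}(2/L^2)$. The two thresholds have the same order, so the geometric factor in (8) reflects the actual behavior of the algorithm.

## V. Conclusion

In this paper, we revisited the convergence theorem of FL-SSVRG for nonconvex federated learning. By bounding the distance traveled in an epoch by the total squared gradient norm of that epoch, we reduced the theorem to the standard descent argument for SGD. The resulting proof needs no Lyapunov function and preserves the constant and the full step-size range of [1]. A quadratic example further showed that the geometric factor remaining in the proof cannot be removed.
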